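# Rejection rates and mixing for best linear predictor proposals in Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The adaptive sampler of Nott and Kohn (2005) proposes each inclusion indicator from its best linear predictor given the others. A high acceptance rate shows that it imitates the Gibbs sampler. We ask whether a high acceptance rate also forces it to mix. We study the random scan version, with exact posterior moments and a fixed truncation level. The target is any distribution on $k$ binary variables whose inverse covariance matrix, scaled to unit diagonal, has smallest eigenvalue at least a constant $\lambda_0>0$. Suppose that every indicator has stationary rejection probability $o(\log k/k)$. We prove that autocovariances of functions with values in $[0,1]$ then decay at any fixed rate below $\lambda_0$ per $k$ updates, up to an additive error tending to zero. This matches the Gibbs sampler for a Gaussian with the same covariance. Under the same conditions, the mean and covariance determine the target up to a vanishing total variation error. The order $\log k/k$ is sharp: both conclusions fail for some targets with uncorrelated indicators and rejection probabilities at most $4(\log_2k)/k$.

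*Some key words:* Acceptance rate; Best linear prediction; Conditional linear family; Gibbs sampler; Influence; Weak Poincaré inequality.

## 1. INTRODUCTION

Bayesian variable selection with $k$ candidate predictors leads to a posterior distribution $\pi$ for a vector $\gamma\in\{0,1\}^k$ of inclusion indicators. This distribution is usually explored by Markov chain Monte Carlo. Each Gibbs update requires a marginal likelihood evaluation. To avoid most of these, Nott and Kohn (2005) replace the full conditional probability of $\gamma_i$ by its best linear predictor, computed from a running mean and covariance matrix, and apply a Metropolis–Hastings correction. For single-indicator updates they report acceptance rates between 0.93 and 0.95.

An acceptance rate normally says little about mixing. The Gibbs sampler accepts every proposal, even on a target with well separated modes. A linear predictor is much less flexible than a full conditional distribution, however, so its success tells us something about the target. Can the linear predictor be accepted almost always while the posterior has a bottleneck that its covariance matrix does not reveal?

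The natural benchmark is a Gaussian target, for which the spectral gap of the random scan Gibbs sampler is an explicit function of the covariance matrix (Amit, 1996; Roberts and Sahu, 1997). Chimisov et al. (2018) call this function the pseudo-spectral gap and use it as a tuning criterion for other targets, including ones with discrete components. Established mixing bounds for binary targets use different information. Yang et al. (2016) and Zhou et al. (2022) treat variable selection under conditions that concentrate the posterior on one model. Dobrushin conditions (Wu, 2006) and spectral independence (Anari et al., 2020) control dependence under every conditioning, and the spectral condition of Eldan et al. (2022) applies to Ising models. Our hypotheses involve only one covariance matrix and $k$ expectations under $\pi$.

Two lines of work are closer to ours. Bresler and Nagaraj (2019) and Reinert and Ross (2019) compare two binary distributions through the mean absolute differences of their full conditionals, when one of them is known to mix rapidly. Our rejection probabilities are differences of this kind. If the proposal is a fair coin, they are also the influences of the coordinates on the density of $\pi$. The order $\log k/k$ is then familiar from Kahn et al. (1988) and Talagrand (1994), whose inequalities Koehler et al. (2023) extend to certain rapidly mixing Markov random fields.

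These arguments start from a reference distribution with good properties. In our problem there need not be one, because linear predictors are generally not the full conditionals of any distribution; see Hase et al. (2006) for a lattice example. Mixing has to be deduced rather than assumed. We show that this can be done, with the Gaussian rate and up to the best possible order of rejection probability.

Section 2 describes the sampler. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The main proofs are in the appendices.

## 2. THE SAMPLER AND ITS REJECTION PROBABILITIES

Let $\pi$ be any distribution on $\{0,1\}^k$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$. It need not have full support. Expectations are under $\pi$ unless indicated otherwise, and $\|\cdot\|$ denotes the Euclidean or operator norm. Put
$$
W=\Sigma^{-1},\qquad D=\operatorname{diag}(W),\qquad M=D^{-1/2}WD^{-1/2},\qquad B=D^{-1}W,
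$$
and let $\lambda\in(0,1]$ be the smallest eigenvalue of $M$. The random scan Gibbs sampler for $N(\mu,\Sigma)$ has spectral gap $\lambda/k$.

Write $p_i=\operatorname{pr}(\gamma_i=1\mid\gamma_{\ne i})$, and let $\psi_i$ be the best linear predictor of $\gamma_i$ from $\gamma_{\neq i}$. Then
$$
\gamma-\psi=B(\gamma-\mu),\qquad E(\gamma_i-\psi_i)^2=1/W_{ii}.
$$
Fix $0<\delta\le1/4$, let $T(x)$ be the point of $[\delta,1-\delta]$ nearest to $x$, and put $q_i=T(\psi_i)$. One step of the sampler is as follows.

1. Choose $i$ uniformly from $\{1,\ldots,k\}$.
2. Propose the value 1 for $\gamma_i$ with probability $q_i$, and the value 0 otherwise.
3. Accept or reject by the Metropolis–Hastings rule.

This is the update of Nott and Kohn (2005), with exact moments and no ridge term, applied in random scan. We write $P$ for its transition kernel.

In stationarity and given $\gamma_{\ne i}$, an update of $\gamma_i$ proposes the moves $0\to1$ and $1\to0$ with probabilities $(1-p_i)q_i$ and $p_i(1-q_i)$. Each move is made with probability
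$$
a_i=\min\{(1-p_i)q_i,\ p_i(1-q_i)\},
$$
so a rejection occurs with probability $|p_i-q_i|$. Considering $q_i\ge p_i$ and $q_i<p_i$ separately gives
$$
0\le p_i(1-p_i)-a_i\le|p_i-q_i|. \tag{1}
$$
The stationary rejection probability of indicator $i$ is $r_i=E|p_i-q_i|$. Define
$$
R=\sum_i r_i,\qquad S=\sum_i r_i^2,\qquad \varepsilon=\min\left\{R,\ \frac{1+R}{\log(1/S)}\right\},
$$
with $\varepsilon=R$ if $S=0$ or $S\ge1$. Thus $R$ is the expected number of rejections in $k$ updates. It may tend to infinity while $\varepsilon$ tends to zero. In particular,
$$
\max_i r_i=o(\log k/k)\quad\text{implies}\quad\varepsilon\to0, \tag{2}
$$
because then $R=o(\log k)$ and eventually $S\le(\log k)^2/k$.

Let $\partial_if$ be the value of $f$ at $\gamma_i=1$ minus its value at $\gamma_i=0$. The Dirichlet form for $k$ updates is
$$
\mathcal E(f,h)=\sum_iE(a_i\,\partial_if\,\partial_ih)=kE\{h(f-Pf)\},\qquad\mathcal E(f)=\mathcal E(f,f).
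$$
Since $Ea_i\le E\{p_i(1-p_i)\}\le1/W_{ii}$, linear test functions give
$$
k\times(\text{spectral gap of }P)\le\min_{x\ne0}\frac{x^TD^{-1}x}{x^T\Sigma x}=\lambda. \tag{3}
$$
The Gaussian spectral gap is therefore the best that can be hoped for.

## 3. CONSEQUENCES OF A LOW REJECTION RATE

### 3.1 Mixing at the Gaussian rate

**Theorem 1.** *Let $0<\delta\le1/4$ and $0<\theta<\lambda_0\le1$. There is a constant $C$, depending only on $\delta$, $\theta$ and $\lambda_0$, with the following property. For every $k$, every $\pi$ with nonsingular covariance matrix and $\lambda\ge\lambda_0$, and every $f:\{0,1\}^k\to[0,1]$,*
$$
\operatorname{var}(f)\le\theta^{-1}\mathcal E(f)+C\varepsilon. \tag{4}
$$

*Proof.* See Appendix B.

This has the form of a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2022). By (1), it also holds with the Dirichlet form of the Gibbs sampler. For the indicator of a set $U$ of models, $\mathcal E(1_U)$ is the expected number of exits from $U$ in $k$ stationary updates. Theorem 1 says that this number is at least
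$$
\theta\,[\pi(U)\{1-\pi(U)\}-C\varepsilon].
$$
The expected number of exits is the same for any sweep that updates each indicator once, so this consequence also covers the random permutation scan of Nott and Kohn (2005).

**Corollary 1.** *Under the conditions of Theorem 1, the following hold for all $m\ge0$.*

*(a) For $f$ with values in $[0,1]$,*
$$
0\le\operatorname{cov}(f,P^mf)\le(1+\theta/k)^{-m}\operatorname{var}(f)+C\varepsilon.
$$

*(b) If the initial distribution $\nu$ satisfies $\nu\le w\pi$, then*
$$
2\,d_{\rm TV}(\nu P^m,\pi)\le w^{1/2}(1+\theta/k)^{-m}+w(C\varepsilon)^{1/2}.
$$

*(c) If all the $r_i$ vanish, the spectral gap of $P$ is exactly $\lambda/k$.*

*Proof.* See Appendix B.

Part (c) shows that $\theta$ cannot be allowed to exceed $\lambda$ in (4). Some additive term is also necessary. Deleting the $k$ neighbours of one point from the uniform distribution isolates that point, yet leaves all the $r_i$ exponentially small.

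### 3.2 Recovering the posterior from its first two moments

Given an ordering $\sigma$ of the indicators, generate them one at a time. Take as each success probability the best linear predictor from the earlier indicators, truncated by $T$. Call the resulting distribution $\tilde\pi_\sigma$. Apart from the truncation, this is the conditional linear family of Qaqish (2003). It depends on $\pi$ only through $\mu$ and $\Sigma$, and sampling from it requires no marginal likelihood evaluations.

**Theorem 2.** *Let $0<\delta\le1/4$ and $0<\lambda_0\le1$. There is a constant $C'$, depending only on $\delta$ and $\lambda_0$, such that every $\pi$ with nonsingular covariance matrix and $\lambda\ge\lambda_0$ satisfies*
$$
\frac1{k!}\sum_\sigma d_{\rm TV}(\pi,\tilde\pi_\sigma)\le C'\varepsilon^{1/2}.
$$

*Proof.* See Appendix B.

### 3.3 The order of the threshold

By (2), the error terms in Theorems 1 and 2 tend to zero when all rejection probabilities are $o(\log k/k)$. This cannot be weakened to $O(\log k/k)$.

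**Theorem 3.** *For every $k\ge8$ and $0<\alpha<1$, there is a strictly positive $\pi$ with $\mu_i=1/2$ for all $i$ and $\Sigma=I/4$, so that $\lambda=1$, for which:*

*(a) $r_i\le4(\log_2k)/k$ for every $i$;*

*(b) some set $U$ has $(1-\alpha)/2\le\pi(U)\le1/2$ and $\mathcal E(1_U)\le k\alpha$;*

*(c) $d_{\rm TV}(\pi,\tilde\pi_\sigma)\ge(1-\alpha)/2$ for every $\sigma$.*

*Proof.* See Section 4.3.

Since $\alpha$ is arbitrary, the bottleneck in (b) can be made as narrow as we please.

## 4. EXAMPLES

### 4.1 Example: Targets with no rejections

Under the beta-binomial distribution with parameters $a_\pi$ and $b_\pi$, which Nott and Kohn (2005) use as a prior,
$$
p_i=\frac{a_\pi+\sum_{j\ne i}\gamma_j}{a_\pi+b_\pi+k-1}.
$$
This is affine, so $p_i=\psi_i$. If $\min(a_\pi,b_\pi)\ge\delta(a_\pi+b_\pi+k-1)$, the truncation is inactive. Corollary 1(c) then applies with $\lambda=(a_\pi+b_\pi)/(a_\pi+b_\pi+k-1)$.

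For an Ising ring with no external field, the conditional mean of each spin is an odd function of two neighbouring signs, and hence is linear. Glauber (1963) exploited this fact. For sufficiently small $\delta$, Corollary 1(c) applies to such rings with unequal couplings of either sign.

### 4.2 Example: Targets with mean-field dependence

Suppose that each $p_i$ lies in $[\delta,1-\delta]$ and is a function of a linear statistic of $\gamma_{\ne i}$. Suppose also that these functions have uniformly bounded second derivatives, and that the statistics have fourth central moments uniformly of order $O(k^{-2})$.

Taylor expansion gives an affine function within $O(1/k)$ of $p_i$ in $L^2(\pi)$. The predictor $\psi_i$ is at least as close, and truncation cannot increase the error. Hence $r_i=O(1/k)$. Here $R$ is bounded but need not be small, whereas $\varepsilon=O(1/\log k)$. If $\lambda$ stays bounded away from zero, Theorems 1 and 2 apply with vanishing errors.

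### 4.3 Example: A bottleneck that covariances do not detect

We prove Theorem 3 using a variant of the tribes construction of Ben-Or and Linial (1985). A linear code is used to remove all correlations. Put
$$
\ell=\lfloor\log_2k\rfloor,\qquad d=\lceil\log_2(\ell+1)\rceil,\qquad N=2^{\ell-d}.
$$
Then $\ell<2^d\le2\ell$, the integer $N$ is even, and $\ell N\le k$. Choose distinct nonzero vectors $v_1,\ldots,v_\ell\in\mathbb F_2^d$. They span $\mathbb F_2^d$ because $\ell\ge2^{d-1}$. The subspace
$$
H=\{(v_1^Tx,\ldots,v_\ell^Tx):x\in\mathbb F_2^d\}
$$
therefore contains a fraction $1/N$ of $\{0,1\}^\ell$. The coordinates of a uniform element of $H$ are pairwise independent fair bits.

Divide $\ell N$ of the indicators into $N$ groups of size $\ell$. Let $V$ be the set of $\gamma$ for which exactly one group lies in $H$, and call that group marked. Let $\pi_0$ be uniform on $V$, let $\pi_1$ be uniform on $\{0,1\}^k$, and put $\pi=(1-\alpha)\pi_0+\alpha\pi_1$.

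The distribution $\pi$ is unchanged when we add, modulo 2, independent uniform elements of $H$ to the groups and independent fair bits to the remaining indicators. Its coordinates are therefore pairwise independent fair bits. Thus $q_i=1/2$ and $\tilde\pi_\sigma=\pi_1$. Since $\pi_1(V)=(1-1/N)^{N-1}\le1/2$, part (c) follows.

Next,
$$
r_i=\tfrac12\sum_{\gamma_{\ne i}}|\partial_i\pi|=\tfrac12(1-\alpha)\,\pi_0(\text{flipping }\gamma_i\text{ leaves }V).
$$
This is zero for an ungrouped indicator. For a grouped one, its group is marked with probability $1/N$. Otherwise the group is uniform outside $H$, and the flip takes it into $H$ with probability at most $1/(N-1)$. Hence $r_i\le1/N\le4\ell/k$, which is (a).

Finally, let $U\subset V$ be the set on which one of the first $N/2$ groups is marked. Then $\pi_0(U)=1/2$ and $\pi_1(U)\le1/4$, giving the bounds on $\pi(U)$. A single flip changes only one group, so every move out of $U$ ends outside $V$. By stationarity, $\mathcal E(1_U)\le k\pi(V^c)\le k\alpha$, which is (b). ∎

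## 5. DISCUSSION AND CONCLUSIONS

For fixed truncation and $\lambda$ bounded away from zero, rejection probabilities of smaller order than $\log k/k$ exclude every bottleneck between sets of non-negligible probability. At order $\log k/k$ they no longer do. In particular, a fixed acceptance rate such as 0.95 gives no such guarantee when $k$ is large. Theorem 3 concerns general distributions on the model space. We do not claim that its examples arise under the particular priors of Nott and Kohn (2005).

The proofs of Theorems 1 and 2 use exact moments only through Lemma 1 below. They therefore also apply when the predictors and $\lambda$ are computed from fixed estimates $\hat\mu$ and $\hat W$, possibly with a ridge term. The requirements are that $\hat W$ be positive definite, with diagonal entries within a factor $1/\delta$ of each other, and that $r_i$ be replaced by $\max(Eb_i,Eb_i^2)$, where $b_i=|p_i-q_i|+|p_i-\psi_i|$.

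There are three limitations. First, the $r_i$ are expectations under $\pi$. A chain trapped in one mode estimates the moments and rejection rates of that mode, so the results do not give a convergence diagnostic for a single run. Second, our constant $C$ is exponential in a power of $1/\{\delta(\lambda_0-\theta)\}$. It is independent of $k$, but too large for numerical use. Third, an indicator whose inclusion probability is far below $\delta$ has a rejection probability of at least about $\delta$. Very sparse posteriors would need a version of the theory in which $\delta$ decreases with $k$, and we leave this open.

## APPENDIX A

### Prediction errors under random conditioning

We reveal the indicators in random order, as in the coordinate localization of Chen and Eldan (2022), and control the prediction errors along the way. Lemma 2 is a discrete counterpart of the logarithmic Sobolev inequality of Gross (1975). Applying such an inequality to many functions with small means, in order to gain a logarithm, is an idea used by Falik and Samorodnitsky (2007) for product measures. Lemma 3 uses mutual information to carry this out without a logarithmic Sobolev inequality for $\pi$.

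If some $r_i>\delta/2$, then $\varepsilon\ge\min\{\delta/2,\,1/\log(4/\delta^2)\}$, and Theorems 1 and 2 hold trivially for large enough constants. In proving them we therefore assume that all $r_i\le\delta/2$. Put $K_0=1/(\delta\lambda_0)$ and
$$
b_i=|p_i-q_i|+|p_i-\psi_i|.
$$

**Lemma 1.** *For every $i$, we have $Eb_i\le6r_i$, $Eb_i^2\le12r_i$ and $4\le W_{ii}\le4/\delta$.*

*Proof.* Drop the index $i$, and put $h=1/2-\delta$ and $x=|\psi-q|$. The normal equations give $E\{(p-\psi)(\psi-1/2)\}=0$. Since $|\psi-1/2|\le h+x$ and $|p-q|\le1$,
$$
E\{x(h+x)\}=E\{(\psi-q)(\psi-\tfrac12)\}=E\{(p-q)(\psi-\tfrac12)\}\le hr+\tfrac12r+\tfrac12Ex^2.
$$
As $1/4\le h\le1/2$, it follows that $Ex\le4r$ and $Ex^2\le2r$. The first two claims follow from $b\le2|p-q|+x$. For the last,
$$
\tfrac14\ge1/W_{ii}\ge E\{p(1-p)\}\ge\delta(1-\delta)-r\ge\delta/4.\qquad∎
$$

For any index set $A$, we have $B_{AA}-sI=D_{AA}^{-1/2}(M_{AA}-sI)D_{AA}^{1/2}$, and the eigenvalues of $M_{AA}$ are at least $\lambda_0$. Lemma 1 therefore gives
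$$
\|(B_{AA}-sI)^{-1}\|\le\frac1{\delta(\lambda_0-s)}\qquad(0\le s<\lambda_0). \tag{5}
$$

For a set $F$ of revealed indices, let $A$ be its complement and let $n=|A|$. Define the vector $\eta=\eta^F\in\mathbb R^k$ by $\eta_i^F=E(b_i\mid\gamma_F)$. For a function $z$ of $\gamma_F$, put
$$
\mathcal D_F(z)=\sum_{l\in F}E\{\operatorname{var}(z\mid\gamma_{F\setminus l})\}.
$$
If $z$ is vector valued, $\mathcal D_F(z)$ is summed over its components. Let $\pi_F$ be the marginal distribution of $\gamma_F$, and let KL denote relative entropy.

**Lemma 2.** *Let $K_1=64K_0^2/\delta$. For each $F$ there is a distribution $\tilde\pi$ on $\{0,1\}^F$ with the following property. For every function $z\ge0$ of $\gamma_F$ with $Ez^2>0$, the distribution $\nu=z^2\pi_F/Ez^2$ satisfies*
$$
(Ez^2)\operatorname{KL}(\nu\,\|\,\tilde\pi)\le K_1\{\mathcal D_F(z)+E(z^2\|\eta\|^2)\}.
$$

*Proof.* Relabel so that the indices in $F$ come first. Let $\tilde\psi_j$ be the best linear predictor of $\gamma_j$ from $\gamma_{<j}$, and let $\tilde\pi$ have successive success probabilities $T(\tilde\psi_j)$.

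Write $\Sigma=LL^T$ with $L$ lower triangular. Then $\gamma-\tilde\psi=\operatorname{diag}(L)L^{-1}(\gamma-\mu)$ and $L^{-1}=L^TDB$. Hence
$$
\gamma-\tilde\psi=Q(\gamma-\psi),\qquad Q=\operatorname{diag}(L)L^TD. \tag{6}
$$
The matrix $Q$ is upper triangular, and $\|Q\|\le\|\Sigma\|\max_iW_{ii}\le K_0$.

Put $G_i=E(\gamma_i-p_i\mid\gamma_F)$ and $e_i=E(p_i-\psi_i\mid\gamma_F)$, so that $|G_i|\le1$ and $|e_i|\le\eta_i$. For $i\notin F$ we have $G_i=0$, and for $i\in F$ we have $E(G_i\mid\gamma_{F\setminus i})=0$. Define $t_i=E_\nu(G_i\mid\gamma_{F\setminus i})$ for $i\in F$, and $t_i=0$ otherwise. With all moments in the next display conditional on $\gamma_{F\setminus i}$,
$$
|t_i|\,Ez^2=|E[\{z^2-(Ez)^2\}G_i]|\le E(|z-Ez|\,|z+Ez|)\le2\{\operatorname{var}(z)\,Ez^2\}^{1/2}.
$$
Squaring, dividing by the conditional mean of $z^2$, averaging and summing over $i$ gives
$$
E(z^2\|t\|^2)\le4\mathcal D_F(z). \tag{7}
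$$

Let $\nu_j=\nu(\gamma_j=1\mid\gamma_{<j})$ for $j\in F$. Since $\gamma_j-\tilde\psi_j$ is a function of $\gamma_F$, conditioning (6) on $\gamma_F$ under $\pi$ shows that it equals $\{Q(G+e)\}_j$. Only indices $i\ge j$ enter this expression, so
$$
\nu_j-\tilde\psi_j=E_\nu[\{Q(t+e)\}_j\mid\gamma_{<j}].
$$
Also $\gamma_j=G_j+E(p_j-q_j\mid\gamma_F)+E(q_j\mid\gamma_F)$, and the last term lies in $[\delta,1-\delta]$. Therefore
$$
|\nu_j-T(\nu_j)|\le E_\nu(|t_j|+\eta_j\mid\gamma_{<j}).
$$
We have $|\nu_j-T(\tilde\psi_j)|\le|\nu_j-T(\nu_j)|+|\nu_j-\tilde\psi_j|$, so Jensen's inequality gives
$$
\sum_{j\in F}E_\nu\{\nu_j-T(\tilde\psi_j)\}^2\le8K_0^2\,E_\nu(\|t\|^2+\|\eta\|^2).
$$
The relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(x')$ is at most $(x-x')^2/\{x'(1-x')\}$. By the chain rule, $\operatorname{KL}(\nu\,\|\,\tilde\pi)$ is thus at most $2/\delta$ times the left side of the last display. Multiplying by $Ez^2$ and using (7) completes the proof. ∎

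**Lemma 3.** *Let $\Lambda>0$, and let $z=(z_a)$ be a finite vector of nonnegative functions of $\gamma_F$. Suppose that $\|z\|^2\le\Lambda$, and that $z=0$ wherever $\|\eta\|^2>4\Lambda$. Then*
$$
E\|z\|^2\le\mathcal D_F(z)/\Lambda+e^{3K_1\Lambda}\|Ez\|.
$$

*Proof.* Put $Z=E\|z\|^2$. We may assume that $Z>\mathcal D_F(z)/\Lambda$, and discard components that vanish almost surely. Let
$$
w_a=\frac{Ez_a^2}{Z},\qquad\nu_a=\frac{z_a^2\pi_F}{Ez_a^2},\qquad\bar\nu=\sum_aw_a\nu_a=\frac{\|z\|^2\pi_F}{Z}.
$$
The mixture $\bar\nu$ minimizes $\sum_aw_a\operatorname{KL}(\nu_a\,\|\,\cdot)$. Since $\tilde\pi$ in Lemma 2 does not depend on $a$,
$$
\sum_aw_a\operatorname{KL}(\nu_a\,\|\,\bar\nu)\le K_1\{\mathcal D_F(z)/Z+4\Lambda\}\le5K_1\Lambda.
$$
By the inequalities of Jensen and Cauchy–Schwarz, the left side is
$$
-2\sum_aw_aE_{\nu_a}\log\frac{w_a^{1/2}\|z\|}{z_a}
\ \ge\ -2\log\frac{\sum_aw_a^{1/2}E(z_a\|z\|)}{Z}
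\ \ge\ 2\log\frac{Z}{\Lambda^{1/2}\|Ez\|}.
$$
Thus $Z\le\Lambda^{1/2}e^{5K_1\Lambda/2}\|Ez\|\le e^{3K_1\Lambda}\|Ez\|$. ∎

Now draw $\gamma$ from $\pi$ and, independently, a uniform ordering of the indices. Let $F_m$ contain the first $m$ indices. Let $\mathcal F_m$ be generated by those indices, in order, together with their values. For $m<k$, put
$$
\Delta_m=\|\eta_A^F\|^2/n,\qquad\text{where }F=F_m,\quad n=k-m.
$$

**Lemma 4.** *With $K_2=576K_1$, there is a stopping time $\tau\in\{0,\ldots,k\}$ such that*
$$
\operatorname{pr}(\tau<k)+E\sum_{m<\tau}\Delta_m\le K_2\varepsilon.
$$

*Proof.* Each index belongs to $A$ with probability $n/k$, so $E\Delta_m\le k^{-1}\sum_iEb_i^2$. The choice $\tau=k$ therefore gives the bound $12R$. It remains to obtain the bound $K_2(1+R)/\log(1/S)$ when $0<S<1$.

Put $\Lambda=\log(1/S)/(12K_1)$. For $m<k$ and $F=F_m$, define
$$
X_m=\sum_{i=1}^kE(b_i^2\mid\gamma_F)+\frac kn\sum_{i\in A}E(b_i^2\mid\gamma_F).
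$$
An unrevealed index remains unrevealed at the next step with probability $(n-1)/n$. Hence $X_0,\ldots,X_{k-1}$ is a nonnegative martingale, with mean at most $24R$. Let $\tau$ be the first $m$ with $X_m>\Lambda$, and put $\tau=k$ if there is none. The maximal inequality gives $\operatorname{pr}(\tau<k)\le24R/\Lambda$.

Consider the concatenated vector $Y^F=(\eta^F,(k/n)^{1/2}\eta^F_A)$. It satisfies $\|Y^{F_m}\|^2\le X_m$. Let $z^F$ have the same direction as $Y^F$ and length
$$
\min\{\|Y^F\|,\ (2\Lambda^{1/2}-\|Y^F\|)_+\}.
$$
The map $Y^F\mapsto z^F$ is 1-Lipschitz, since its radial and tangential derivatives have magnitude at most one. Consequently $\mathcal D_F(z^F)\le\mathcal D_F(Y^F)$. Moreover, $0\le z^F\le Y^F$ componentwise, and $z^F$ meets the conditions of Lemma 3. For $m<\tau$ we have $z^{F_m}=Y^{F_m}$, and so $k\Delta_m\le\|z^{F_m}\|^2$. Writing $\operatorname{av}_m$ for the average over sets $F$ of size $m$, we obtain
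$$
E\sum_{m<\tau}\Delta_m\le\frac1k\sum_{m=0}^{k-1}\operatorname{av}_m\left\{\frac{\mathcal D_F(Y^F)}\Lambda+e^{3K_1\Lambda}\|EY^F\|\right\}. \tag{8}
$$

For the second term, $\operatorname{av}_m\|EY^F\|^2=2\sum_i(Eb_i)^2\le72S$.

For the first term, let $s_i(m)$ be the average of $E(\eta_i^F)^2$ over all sets $F$ of size $m$. Let $s_i'(m)$ be its average over those sets of size $m$ that omit $i$. Both sequences are nondecreasing and lie in $[0,Eb_i^2]$. For $l\in F$,
$$
E\{\operatorname{var}(\eta_i^F\mid\gamma_{F\setminus l})\}=E(\eta_i^F)^2-E(\eta_i^{F\setminus l})^2.
$$
It follows that, for $1\le m<k$,
$$
\operatorname{av}_m\mathcal D_F(Y^F)=m\sum_i\{s_i(m)-s_i(m-1)+s_i'(m)-s_i'(m-1)\}.
$$
The term for $m=0$ vanishes. Bounding $m$ by $k$ and telescoping gives $k^{-1}\sum_m\operatorname{av}_m\mathcal D_F(Y^F)\le24R$.

Substituting in (8), and using $S^{1/4}\log(1/S)\le2$, we conclude that
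$$
\operatorname{pr}(\tau<k)+E\sum_{m<\tau}\Delta_m\le\frac{48R}\Lambda+9S^{1/4}\le\frac{K_2(1+R)}{\log(1/S)}.\qquad∎
$$

## APPENDIX B

### Proofs of Theorem 1, Corollary 1 and Theorem 2

Inductive proofs of exact spectral gaps often use the fact that an eigenfunction slower than all linear ones is uncorrelated with each coordinate. Its variance then survives conditioning on one coordinate; see Handjani and Jungreis (1996) and Caputo et al. (2010). Our errors are controlled only against bounded functions. We therefore replace the eigenfunction by the solution of a penalized problem, which is bounded by a maximum principle.

Fix a proper subset $F$ of the indices and a value of $\gamma_F$ with positive probability. A subscript $F$ on a moment denotes conditioning on that value, and functions are defined on the conditional support. Put
$$
\mathcal E_F(f,h)=\sum_{i\in A}E_F(a_i\,\partial_if\,\partial_ih).
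$$
For $i\in A$, define
$$
c_i(f)=\operatorname{cov}_F(\gamma_i,f),\qquad u_i(f)=E_F(a_i\,\partial_if),\qquad v_i(f)=\operatorname{var}_F\{E_F(f\mid\gamma_i)\}.
$$

**Lemma 5.** *If $\max f-\min f\le\omega$, then*
$$
\|B_{AA}c(f)-u(f)\|\le\omega\|\eta_A\|,\qquad\|u(f)\|^2\le\mathcal E_F(f),
$$
*and*
$$
\delta\sum_{i\in A}v_i(f)\le3\|c(f)\|^2+\omega^2\|\eta_A\|^2.
$$

*Proof.* The $i$th entry of $B_{AA}c(f)$ is
$$
\operatorname{cov}_F(\gamma_i-\psi_i,f)=E_F\{p_i(1-p_i)\partial_if\}+\operatorname{cov}_F(p_i-\psi_i,f).
$$
By (1), this differs from $u_i(f)$ by at most $\omega\eta_i$, which gives the first claim. The second follows from the Cauchy–Schwarz inequality and $a_i\le1$.

For the third, let $\bar p=E_F\gamma_i$. This is within $\eta_i$ of $E_Fq_i$, so $\bar p(1-\bar p)+\eta_i\ge\delta/2$. As $\gamma_i$ is binary, $\bar p(1-\bar p)v_i=c_i^2$ and $v_i\le\omega|c_i|$. Therefore
$$
\delta v_i\le2c_i^2+2\omega\eta_i|c_i|\le3c_i^2+\omega^2\eta_i^2.\qquad∎
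$$

Put $s=\theta n/k$ and $\phi(x)=2(|x|-1)_+^2$, and define
$$
\Psi_F=\max_f\{\operatorname{var}_F(f)-s^{-1}\mathcal E_F(f)-E_F\phi(f)\}. \tag{9}
$$
The maximum exists because the support is finite and $x^2-\phi(x)\to-\infty$ as $|x|\to\infty$. When $F$ contains every index, set $\Psi_F=0$. Let $K=1/\{\delta(\lambda_0-\theta)\}$ and $K_3=400K^4/\delta$.

**Lemma 6.** *We have $0\le\Psi_F\le4$ and*
$$
(1-K_3/k)\Psi_F\le\frac1n\sum_{j\in A}E_F\Psi_{F\cup j}+\frac{K_3}n\|\eta_A\|^2.
$$

*Proof.* Let $f$ attain the maximum in (9), and put $\xi=\phi'(f)/2=2\operatorname{sign}(f)(|f|-1)_+$. The first order condition is
$$
\mathcal E_F(f,h)=s\{\operatorname{cov}_F(f,h)-E_F(\xi h)\}\qquad\text{for every }h. \tag{10}
$$
Taking $h=1$ gives $E_F\xi=0$. Taking $h=f$ gives
$$
\Psi_F=E_F\{\xi f-\phi(f)\}=E_F|\xi|.
$$

Next let $h$ indicate a point where $f$ is largest. The left side of (10) is then nonnegative, so $\max\xi\le\max f-E_Ff$. Similarly, $\min\xi\ge\min f-E_Ff$. Writing $\omega=\max f-\min f$ and using $|\xi-2f|\le2$, we get
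$$
2\omega-4\le\max\xi-\min\xi\le\omega.
$$
Thus $f$ and $\xi$ both have oscillation at most 4. In particular, $0\le\Psi_F\le\operatorname{var}_F(f)\le4$.

The function $\xi$ is a nondecreasing 2-Lipschitz function of $f$. Taking $h=\xi$ in (10) therefore gives
$$
\mathcal E_F(\xi)\le2\mathcal E_F(f,\xi)\le2s\operatorname{cov}_F(f,\xi)\le8s\Psi_F.
$$
By Lemma 5 and (5),
$$
\|c(\xi)\|\le K\{(8s\Psi_F)^{1/2}+4\|\eta_A\|\}.
$$

Taking $h=\gamma_i$ in (10), for each $i\in A$, gives $u(f)=s\{c(f)-c(\xi)\}$. Since $s\le\theta<1$, Lemma 5 yields
$$
\|(B_{AA}-sI)c(f)\|\le\|c(\xi)\|+4\|\eta_A\|.
$$
Applying (5) again, we find that $\|c(f)\|\le K^2\{(8s\Psi_F)^{1/2}+8\|\eta_A\|\}$. The last part of Lemma 5 now gives
$$
\sum_{j\in A}v_j(f)\le K_3(s\Psi_F+\|\eta_A\|^2). \tag{11}
$$

Finally, for every $j\in A$,
$$
\operatorname{var}_F(f)=v_j(f)+E_F\operatorname{var}_{F\cup j}(f),
$$
while
$$
\frac1n\sum_{j\in A}E_F\mathcal E_{F\cup j}(f)=\frac{n-1}n\mathcal E_F(f).
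$$
Revealing one more index also multiplies $s$ by $(n-1)/n$. For $n\ge2$, using restrictions of $f$ as candidates in the problems defining $\Psi_{F\cup j}$ therefore shows that
$$
\Psi_F\le\frac1n\sum_{j\in A}\{v_j(f)+E_F\Psi_{F\cup j}\}.
$$
For $n=1$ this holds because $\Psi_F\le\operatorname{var}_F(f)=v_j(f)$. Substituting (11) and using $s/n\le1/k$ proves the lemma. ∎

*Proof of Theorem 1.* Appending independent fair bits to $\gamma$ changes none of $\lambda$, $R$, $S$, $\operatorname{var}(f)$ and $\mathcal E(f)$. We may therefore assume that $k\ge2K_3$. Put $\rho=(1-K_3/k)^{-1}$, so that $\rho^k\le e^{2K_3}$. By Lemma 6,
$$
\rho^m\Psi_{F_m}+K_3\sum_{l<m}\rho^{l+1}\Delta_l\qquad(m=0,\ldots,k)
$$
is a submartingale. Stopping it at the time $\tau$ of Lemma 4 gives
$$
\Psi_\emptyset\le e^{2K_3}\Big\{4\operatorname{pr}(\tau<k)+K_3E\sum_{m<\tau}\Delta_m\Big\}\le K_2K_3e^{2K_3}\varepsilon.
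$$
If $f$ takes values in $[0,1]$, then $\phi(f)=0$, and (9) gives $\operatorname{var}(f)-\theta^{-1}\mathcal E(f)\le\Psi_\emptyset$. ∎

*Proof of Corollary 1.* Given $\gamma_{\ne i}$ with $0<p_i<1$, the update of $\gamma_i$ has eigenvalues 1 and $1-a_i/\{p_i(1-p_i)\}$. By (1), the self-adjoint operator $P$ thus has its spectrum in $[0,1]$. The sequence $x_m=\operatorname{cov}(f,P^mf)$ is consequently nonnegative, nonincreasing and convex.

Applying Theorem 1 to $P^lf$ gives $x_{2l}-C\varepsilon\le(k/\theta)(x_{2l}-x_{2l+1})$. Using monotonicity for odd $m$ and convexity for even $m$, we deduce that
$$
x_m-C\varepsilon\le(k/\theta)(x_{m-1}-x_m)\qquad(m\ge1).
$$
Equivalently, $(1+\theta/k)(x_m-C\varepsilon)\le x_{m-1}-C\varepsilon$, and (a) follows.

For (b), let $h$ be the density of $\nu$ with respect to $\pi$, so that $\operatorname{var}(h)\le w$. By reversibility,
$$
4\,d_{\rm TV}(\nu P^m,\pi)^2\le\operatorname{var}(P^mh)=\operatorname{cov}(h,P^{2m}h).
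$$
Now apply (a) to $h/w$.

For (c), take $\lambda_0=\lambda$. Since $\varepsilon=0$, inequality (4) extends to all real functions by translation and scaling. Let $\theta$ increase to $\lambda$ and compare with (3). ∎

*Proof of Theorem 2.* Let $\hat\gamma_A=\mu_A-W_{AA}^{-1}W_{AF}(\gamma_F-\mu_F)$ be the best linear predictor of $\gamma_A$ from $\gamma_F$. Then $(\gamma-\psi)_A=B_{AA}(\gamma_A-\hat\gamma_A)$, and hence
$$
B_{AA}(E_F\gamma_A-\hat\gamma_A)=E_F(p-\psi)_A.
$$
By (5), $\|E_F\gamma_A-\hat\gamma_A\|\le K_0\|\eta_A\|$. Also, for $j\in A$, the number $E_F\gamma_j$ is within $\eta_j$ of $[\delta,1-\delta]$. It follows that
$$
\sum_{j\in A}\{E_F\gamma_j-T(\hat\gamma_j)\}^2\le4K_0^2\|\eta_A\|^2. \tag{12}
$$

Consider three procedures that generate the indicators in uniformly random order. The first uses the success probabilities $E_F\gamma_j$, and the second uses $T(\hat\gamma_j)$. The third follows the first until the stopping time $\tau$ of Lemma 4, and follows the second afterwards. Let $\Pi_1$, $\Pi_2$ and $\Pi_3$ be the resulting joint distributions of the ordering and $\gamma$. The quantity to be bounded is $d_{\rm TV}(\Pi_1,\Pi_2)$.

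The first and third procedures can be coupled to agree unless $\tau<k$, so $d_{\rm TV}(\Pi_1,\Pi_3)\le K_2\varepsilon$. They agree up to time $\tau$, so the chain rule, the Bernoulli bound used in Lemma 2, and (12) give
$$
\operatorname{KL}(\Pi_3\,\|\,\Pi_2)\le\frac{8K_0^2}\delta E\sum_{m<\tau}\Delta_m\le\frac{8K_0^2K_2}\delta\,\varepsilon.
$$
By Pinsker's inequality and the triangle inequality,
$$
d_{\rm TV}(\Pi_1,\Pi_2)\le\min(1,K_2\varepsilon)+2K_0(K_2\varepsilon/\delta)^{1/2}\le C'\varepsilon^{1/2}.\qquad∎
$$
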